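# Distributed Nash equilibrium seeking with private multipliers: separability of the coupling constraint is sufficient and, for three or more players, necessary

Claude

*Autonomous unpublished manuscript*

**Keywords:** Non-cooperative game; Generalized Nash equilibrium; Private multipliers; Distributed observer; Separability

## Abstract

This paper determines when players who share a convex inequality constraint reach a generalized Nash equilibrium by updating multipliers that they never exchange. We study the observer-based algorithm of Zou, Huang, Meng, and Ren (2021) for strongly monotone games on boxes, over any strongly connected directed graph. Under Slater's condition and a sufficiently large multiplier bound, an additively separable constraint gives exact convergence from every initial state once the observer gain exceeds a finite threshold.

Conversely, with at least three players, every nonseparable constraint function admits a capacity, a box and a quadratic game in which, for all large gains, an open set of solutions violates the constraint by a fixed margin infinitely often. This disproves the published convergence theorem, which we repair for nearly equal initial multipliers.

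Finally, consider at least four players with exact information and a smooth convex constraint function with positive partial derivatives. Time-invariant private multiplier laws driven by the constraint value can succeed for all capacities, games and initial states if and only if an increasing transform of that function is separable and convex.

## 1. Introduction

Coupling constraints arise whenever selfish agents draw on a common resource, as in communication, transport and power networks. A generalized Nash equilibrium (GNE) of such a game is described by a KKT system in which each player has its own multiplier (Facchinei & Kanzow, 2007; Rosen, 1965). Requiring equal multipliers singles out the variational equilibrium.

Most distributed algorithms enforce this equality through a consensus protocol, in discrete time (Pavel, 2020; Yi & Pavel, 2019) or in continuous time (Bianchi & Grammatico, 2021; Liang, Yi, & Hong, 2017; Lu, Jing, & Wang, 2019). The players must then transmit their marginal valuations of the resource. Multipliers can also be avoided altogether by a primal scheme (Tatarenko, Latafat, & Bemporad, 2026).

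A smaller body of work keeps the multipliers and drops the consensus. Yin, Hong, and Elia (2026) proved convergence for linear equality constraints, and Yin (2026) gave sufficient conditions for quadratic games. The most general claim is that of Zou, Huang, Meng, and Ren (2021). They combined private multipliers with the observer of Ye and Hu (2017) on a directed graph. For an arbitrary convex constraint, they asserted convergence to a neighborhood of a GNE that shrinks as the observer gain grows. However, their estimate (B.1) applies the gradient inequality of a convex function to one coordinate at a time, which is not valid. This leaves open which nonlinear constraints private multipliers can handle.

In this paper, the answer is shown to be the additively separable ones. There are three contributions.

First, for a separable constraint, the unmodified algorithm converges exactly and globally at a finite gain, given Slater's condition and a large enough multiplier bound (Theorem 4.1). For any convex constraint, it converges exactly from nearly equal multipliers and bounded estimation errors. Since the equilibria are typically not isolated, the proof bounds the length of the trajectory rather than its distance to a given point.

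Second, with at least three players, separability is necessary even for approximate convergence to hold for all capacities and games (Theorems 4.2 and 4.3). One nonzero mixed derivative supports an oscillation, and the observer lag keeps the multipliers apart however small the lag is.

Third, the obstruction is not peculiar to one update rule. Theorem 4.4 characterizes the constraints for which *any* time-invariant private law driven by the constraint value can succeed. It assumes at least four players, exact information and a smooth increasing constraint function.

Section 2 collects preliminaries and Section 3 formulates the problem. Section 4 contains the main results, Section 5 gives examples, and Section 6 concludes.

**Notations.** $\|\cdot\|$ is the Euclidean or induced norm, $\circ$ between vectors is the entrywise product, and $\mathbf 1$ is the all-ones vector. We write $\partial_i=\partial/\partial x_i$, and $\mathcal JF$ for the Jacobian of $F$. $\mathrm{Sgn}$ is the sign function with $\mathrm{Sgn}(0)=[-1,1]$.

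## 2. Preliminaries

### 2.1. Function properties

A map $A$ is $\omega$-strongly monotone on $K$ if $(A(x)-A(y))^T(x-y)\ge\omega\|x-y\|^2$ on $K$, where $\omega>0$. A function on $\mathbb R^n$ is *separable* if it has the form $\sum_i g_i(x_i)$. For a $C^2$ function, this means that all mixed second derivatives vanish.

### 2.2. Projection operator

Let $K$ be nonempty, compact and convex. The projection $P_K$ is nonexpansive and satisfies
$$(y-P_K(y))^T(z-P_K(y))\le0,\qquad z\in K. \tag{1}$$
The set $K$ is forward invariant for any equation $\dot x=-x+P_K(\cdot)$. For continuous $A$, the variational inequality $\mathrm{VI}(A,K)$ has a solution, and its solutions are the zeros of $v(x)=P_K(x-A(x))-x$.

**Lemma 2.1** (Facchinei & Pang, 2003, Theorem 2.3.3; Fukushima, 1992). *Let $A$ be $C^1$.*

1. *If $A$ is $\omega$-strongly monotone and $\ell$-Lipschitz on $K$, then the solution $x^*$ is unique, and $\|x-x^*\|\le\frac{1+\ell}{\omega}\|v(x)\|$ on $K$.*
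2. *The maximum in $S(x)=\max_{y\in K}\{A(x)^T(x-y)-\frac12\|x-y\|^2\}$ is attained at $x+v(x)$, and $\nabla S=A+v-(\mathcal JA)^Tv$.*

### 2.3. Graph theory

Throughout, $\mathcal G$ is a strongly connected directed graph on $\mathcal V=\{1,\dots,n\}$. Set $a_{ij}=1$ if $i$ receives from $j$, and $a_{ij}=0$ otherwise. Let $M_j$ be the Laplacian with row and column $j$ deleted, plus $\mathrm{diag}(a_{ij})_{i\ne j}$. It is a nonsingular M-matrix, so $-M_j$ is Hurwitz and $M_j^{-1}$ is entrywise nonnegative (Qu, 2009). Define the *lags*
$$\tau_{ij}=(M_j^{-1}\mathbf 1)_i>0\quad(i\ne j),\qquad\tau_{jj}=0 .$$

## 3. Problem statement

Player $i$ chooses $x_i\in\Omega_i\subset\mathbb R$ and has cost $f_i(x)$. The players share the constraint
$$g(x)=u(x)-c\le0,$$
where $u$ measures the use of a resource and $c$ is its capacity. Put $\Omega=\prod_i\Omega_i$, $F=(\partial_if_i)_{i\in\mathcal V}$ and $G=\nabla g$.

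**Definition 3.1.** A point $x\in\Omega$ with $g(x)\le0$ is a GNE if each $x_i$ minimizes $f_i(\cdot,x_{-i})$ over $\{y\in\Omega_i: g(y,x_{-i})\le0\}$.

**Assumption 3.1** (Feasibility). Each $\Omega_i$ is a compact interval, possibly a point, and $g(x^\circ)<0$ for some $x^\circ\in\Omega$.

**Assumption 3.2** (Smoothness and monotonicity). The functions $f_i$ and $g$ are $C^2$ on $\mathbb R^n$, $g$ is convex, and $F$ is $\omega$-strongly monotone.

The variational equilibrium $x^{\rm v}$ is the solution of $\mathrm{VI}(F,\Omega\cap\{g\le0\})$. It is a GNE, but usually not the only one. The objective is to find the functions $u$ for which private multipliers always lead to some GNE.

## 4. Main results

### 4.1. Seeking algorithm

Let $\Lambda=[0,\lambda_{\max}]$, and let $\hat x_i\in\mathbb R^n$ be player $i$'s estimate of $x$, with $\hat x_{ii}=x_i$. The algorithm of Zou et al. (2021) is
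$$\dot x_i=-x_i+P_{\Omega_i}\big(x_i-F_i(\hat x_i)-\lambda_i\partial_ig(\hat x_i)\big), \tag{2a}$$
$$\dot\lambda_i=-\lambda_i+P_\Lambda\big(\lambda_i+g(\hat x_i)\big),\qquad\lambda_i(0)\in\Lambda, \tag{2b}$$
$$\dot{\hat x}_{ij}=-\eta\Big[\sum_ka_{ik}(\hat x_{ij}-\hat x_{kj})+a_{ij}(\hat x_{ij}-x_j)\Big],\qquad j\ne i. \tag{2c}$$
Its solutions are unique and bounded. The errors $\tilde x_{*j}=(\hat x_{ij}-x_j)_{i\ne j}$, stacked into $\tilde x$, obey
$$\dot{\tilde x}_{*j}=-\eta M_j\tilde x_{*j}-\dot x_j\mathbf 1. \tag{3}$$
Call $\lambda_{\max}$ *adequate* if $g(x)\le0$ at every rest point of (2).

**Lemma 4.1.** *Under Assumptions 3.1–3.2, every positive $\lambda_{\max}\ge\max_\Omega F(x)^T(x^\circ-x)/|g(x^\circ)|$ is adequate. At a rest point with $g(x)\le0$, $x$ is a GNE.*

**Proof.** At rest $\tilde x=0$. By (2b), all $\lambda_i$ vanish if $g(x)<0$, and all equal $\lambda_{\max}$ if $g(x)>0$. In the latter case, (2a) and convexity give
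$$F(x)^T(x^\circ-x)\ge\lambda_{\max}\big(g(x)-g(x^\circ)\big)>\lambda_{\max}|g(x^\circ)|,$$
which the stated bound excludes. If $g(x)\le0$, the rest equations give the KKT conditions of the players' convex problems. ■

**Lemma 4.2.** *There is $\kappa$, depending only on $\mathcal G$, such that*
$$\|\tilde x(t)\|\le\kappa e^{-\eta t/\kappa}\|\tilde x(0)\|+\frac\kappa\eta\sup_{[0,t]}\|\dot x\|,\qquad\int_0^t\|\tilde x\|\le\frac\kappa\eta\Big(\|\tilde x(0)\|+\int_0^t\|\dot x\|\Big). \tag{4}$$
*If $x$, $\dot x$ and $\eta\tilde x$ are bounded, uniformly in $\eta\ge1$, on an interval $I$ of fixed length, then*
$$\eta\int_I\big(g(\hat x_i)-g(x)\big)\,dt=-\sum_j\tau_{ij}\int_I\partial_jg(x)\,\dot x_j\,dt+O(1/\eta). \tag{5}$$

**Proof.** Variation of constants in (3) gives (4). Next, $g(\hat x_i)-g(x)=\sum_{j\ne i}\partial_jg(x)\tilde x_{ij}+O(\eta^{-2})$. By (3), $\eta\tilde x_{ij}=-\tau_{ij}\dot x_j-(M_j^{-1}\dot{\tilde x}_{*j})_i$. After integration by parts, the last term contributes $O(1/\eta)$. ■

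### 4.2. Convergence analysis

The analysis treats the differences between the multipliers as a parameter. With this parameter frozen, the dynamics contract toward their rest points. The total variation of the parameter is controlled by the estimation error, which is in turn controlled by the length of the trajectory. For large $\eta$ these estimates close.

Assumptions 3.1–3.2 hold in this subsection. Fix $\sigma>0$ such that
$$v^T\big(\mathcal JF(x)+\mathrm{diag}(d)\nabla^2g(x)\big)v\ge\tfrac\omega2\|v\|^2,\qquad x\in\Omega,\ d\in[0,\sigma]^n,\ v\in\mathbb R^n. \tag{6}$$
If $g$ is separable, every $\sigma$ qualifies. In general it suffices that $2\sigma\max_\Omega\|\nabla^2g\|\le\omega$. Below, $C$ denotes constants that may depend on the game, $\mathcal G$, $\sigma$ and $\lambda_{\max}$, but not on $d$, $\eta$ or time.

For $\phi=(x,\mu)\in\Phi=\Omega\times\Lambda$ and $d\in[0,\sigma]^n$, define
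$$\bar F_d(\phi)=\begin{bmatrix}F(x)+(\mu\mathbf 1+d)\circ G(x)\\-g(x)\end{bmatrix},\qquad v_d(\phi)=P_\Phi(\phi-\bar F_d(\phi))-\phi .$$
Let $Z_d$ be the zero set of $v_d$. This is a form of the price-directed parametrization of Nabetani, Tseng, and Fukushima (2011). The off-diagonal blocks of $\mathcal J\bar F_d$ cancel in its quadratic form, and $\mu\nabla^2g$ is positive semidefinite. Hence, on $\Phi$,
$$v^T\mathcal J\bar F_d\,v\ge\tfrac\omega2\|v_x\|^2,\qquad(\bar F_d(\phi)-\bar F_d(\phi'))^T(\phi-\phi')\ge\tfrac\omega2\|x-x'\|^2, \tag{7}$$
where $v_x$ is the $x$-component of $v$.

**Lemma 4.3.** *For all $\phi\in\Phi$ and $d\in[0,\sigma]^n$, $\operatorname{dist}(\phi,Z_d)\le C\|v_d(\phi)\|$.*

**Proof.** See Appendix A. ■

**Lemma 4.4.** *There is $T_0$, independent of $d$, such that every solution of $\dot\phi=v_d(\phi)$ in $\Phi$ satisfies $\operatorname{dist}(\phi(T_0),Z_d)\le\frac12\operatorname{dist}(\phi(0),Z_d)$.*

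**Proof.** See Appendix B. ■

Now consider, on $\Omega\times\Lambda^n$ and with continuous disturbances $\xi,\zeta$,
$$\dot x=-x+P_\Omega\big(x-F(x)-\lambda\circ G(x)+\xi\big),\qquad\dot\lambda_i=-\lambda_i+P_\Lambda\big(\lambda_i+g(x)+\zeta_i\big). \tag{8}$$
Write $\delta=\|\xi\|+\|\zeta\|$ and $E(t)=\int_0^t\delta$. The *spread* of the multipliers is $s=\max_i\lambda_i-\min_i\lambda_i$.

**Proposition 4.1.** *Along (8), $s(t)\le s(0)+2E(t)$. If $s\le\sigma$ on $[0,t]$, then*
$$\int_0^t\big(\|\dot x\|+\|\dot\lambda\|\big)\le C\,(1+E(t)).$$

**Proof.** Let $\Delta=\lambda_i-\lambda_k$. Since $P_\Lambda$ is nondecreasing and nonexpansive,
$$\dot\Delta=-(1-\alpha)\Delta+\alpha(\zeta_i-\zeta_k)$$
for some $\alpha(t)\in[0,1]$. Almost everywhere, therefore,
$$\tfrac{d}{dt}|\Delta|\le-(1-\alpha)|\Delta|+2\delta,\qquad|\dot\Delta|\le-\tfrac d{dt}|\Delta|+4\delta .$$
The first inequality bounds $s$.

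Put $\mu=\min_i\lambda_i$ and $d=\lambda-\mu\mathbf 1$. Since $d_i=\max_k(\lambda_i-\lambda_k)$, the second inequality gives $\int_0^t\|\dot d\|\le C(1+E(t))$. Moreover, $\phi=(x,\mu)$ satisfies $\|\dot\phi-v_d(\phi)\|\le\delta$ almost everywhere.

Let $t_k=kT_0$, and set
$$\rho_k=\operatorname{dist}(\phi(t_k),Z_{d(t_k)}),\qquad b_k=\int_{t_k}^{t_{k+1}}(\delta+\|\dot d\|).$$
By Gronwall's inequality, on $[t_k,t_{k+1}]\subset[0,t]$ the trajectory stays within $Cb_k$ of the undisturbed solution with $d$ frozen at $d(t_k)$. By Lemma 4.3, each point of $Z_d$ is within $C\|d-d'\|$ of $Z_{d'}$. Lemma 4.4 then yields
$$\rho_{k+1}\le\tfrac12\rho_k+Cb_k .$$
The length of $\phi$ on the same interval is at most $C(\rho_k+b_k)$. Summing over $k$ proves the claim, since a final incomplete interval contributes a bounded length. ■

**Theorem 4.1.** *Let Assumptions 3.1–3.2 hold and let $\lambda_{\max}$ be adequate.*

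1. *If $g$ is separable, there is $\eta^*$ such that, for every $\eta\ge\eta^*$ and every initial state of (2), the curve $(x,\lambda)$ has finite length and $x(t)$ converges to a GNE.*
2. *For any convex $g$ and any $R>0$, there are $\eta^*$ and $C$ such that the same conclusion holds whenever $\eta\ge\eta^*$, $x(0)\in\Omega$, $\|\tilde x(0)\|\le R$ and $s(0)\le\sigma/2$. In that case*
$$\|x(\infty)-x^{\rm v}\|\le C\big(s(0)+1/\eta\big).$$

**Proof.** (1) Take $\sigma=\lambda_{\max}$ and $\eta\ge1$. The curve
$$\bar x(t)=x(t)-e^{-t}\big(x(0)-P_\Omega(x(0))\big)$$
solves $\dot{\bar x}=-\bar x+P_\Omega(\cdot)$, with the argument in (2a), and so stays in $\Omega$. By (4), after a finite time $\operatorname{dist}(x,\Omega)\le1$ and $\|\tilde x\|\le C$, with $C$ independent of the initial state.

Restart the clock, and redefine $\bar x$, at that time. Then $(\bar x,\lambda)$ solves (8) with $\delta\le C(\|\tilde x\|+e^{-t})$. Let $l(t)=\int_0^t(\|\dot x\|+\|\dot\lambda\|)$. Proposition 4.1 and (4) give
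$$l(t)\le C+\frac C\eta\,l(t).$$
For $\eta\ge2C$, $l$ is bounded. Thus $(x,\lambda)$ converges, and $\tilde x\to0$ by (3). The limit is a rest point, so Lemma 4.1 applies.

(2) Now $\bar x=x$ and $\delta\le C\|\tilde x\|$ from time zero, with $C$ depending on $R$. As long as $s\le\sigma$, the same argument gives $l\le C$. Hence $E\le C/\eta$ and $s\le s(0)+C/\eta$. For large $\eta$ this is less than $\sigma$, so the estimates hold for all time and convergence follows.

The limit of $\phi$ lies in $Z_{d(\infty)}$, and so within $C\|d(\infty)\|$ of $Z_0$. By adequacy, every point of $Z_0$ has $x$-component $x^{\rm v}$. ■

The method extends to several constraints $g^1,\dots,g^m$. Each player then runs one copy of (2b) per constraint and uses $\sum_k\lambda_i^k\partial_ig^k$ in (2a).

**Corollary 4.1.** *Let the $g^k$ be separable and satisfy Assumptions 3.1–3.2 with a common $x^\circ$. At each $x\in\Omega$, suppose that the gradients of the constraints vanishing at $x$, together with the unit vectors of the coordinates at an endpoint, are linearly independent. Given $R$, take $\lambda_{\max}$ and then $\eta$ sufficiently large. Then $x(t)$ converges to a GNE whenever $x(0)\in\Omega$, $\|\tilde x(0)\|\le R$ and $\lambda_i^k(0)\le R$.*

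**Proof.** See Appendix C. ■

### 4.3. Necessity of separability

If $\partial_1\partial_2g\ne0$ and $\lambda_1$ is much larger than $\lambda_2$, the constraint lets player 2 act on player 1 with almost no reaction. We use this channel to embed the relay system
$$\dot y_1\in-y_1+\mathrm{Sgn}(w),\qquad\dot y_3\in-y_3+\mathrm{Sgn}(y_1),\qquad w=y_1-2y_3-\theta, \tag{9}$$
in which $\theta$ is a constant. Systems of this type were studied by Glass and Pasternack (1978). Put $b=y_1+y_3-\theta$.

**Lemma 4.5.** *There is $T>0$ such that, for $|\theta|\le\frac16$, every solution of (9) starting in $[-1,1]^2$ with $|y_1|+|w|\ge\frac15$ has the following properties.*

1. *$|y_1|+|w|\ge\frac14$ at time $T$.*
2. *$\theta\int_0^Tb\,dt\le-1$ if $|\theta|\ge\frac1{12}$.*
3. *$\int_0^Tb\,\dot y_1\,dt\le-1$.*
4. *On $[0,T]$, $\max b\ge\frac15$ and $\min b\le-\frac15$.*

**Proof.** See Appendix D. ■

**Theorem 4.2.** *Let $n\ge3$ and let $g$ be convex and $C^2$. Suppose that, after relabeling the players, some point $p$ satisfies*
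$$g(p)=0,\qquad\partial_2g(p)\ne0,\qquad\partial_1\partial_2g(p)\ne0 .$$
*Then there are a box $\Omega$ and constants $c_0,L_0,\eta_0>0$ with the following property. For every $\lambda_{\max}\ge L_0$, there is a quadratic game satisfying Assumptions 3.1–3.2, for which $\lambda_{\max}$ is adequate, such that for every $\eta\ge\eta_0$,*
$$\limsup_{t\to\infty}g(x(t))\ge c_0,\qquad\liminf_{t\to\infty}g(x(t))\le-c_0$$
*on a nonempty open set of initial states of (2).*

**Proof.** *Step 1: the game.* Reflecting a coordinate preserves the form of (2). We may thus assume $a=\partial_2g(p)>0$ and $h=-\partial_1\partial_2g(p)>0$. Put $a_1=\partial_1g(p)$.

Let $\epsilon>0$ be small, $L=\lambda_{\max}\ge\epsilon^{-4}$ and $\eta\ge\epsilon^{-5}$. The symbols $O$ and $o$ refer to $\epsilon\to0$, uniformly in $L$ and $\eta$. Introduce coordinates
$$x_1=p_1+\epsilon^2y_1,\qquad x_2=p_2+\epsilon y_2,\qquad x_k=p_k+\epsilon^4y_k\quad(k\ge3).$$
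Let $\Omega$ be given by $|y_2|\le8$ and $|y_k|\le1$ for $k\ne2$. On $\Omega$,
$$g=a\epsilon y_2+O(\epsilon^2),\qquad\partial_1g=a_1-h\epsilon y_2+o(\epsilon),\qquad\partial_2g=a+O(\epsilon). \tag{10}$$
In particular, $g<0$ where $y_2=-8$, so Assumption 3.1 holds. Choose quadratic costs with
$$\begin{aligned}
F_1&=-La_1+Lh\epsilon(\epsilon y_1+3y_3),& F_2&=y_2-y_1-y_3-1,\\
F_3&=Lh\epsilon^{-1}(\epsilon y_3-3y_1),& F_k&=y_k\quad(k\ge4).
\end{aligned}$$
In the scaled coordinates, the quadratic form of $\mathcal JF$ is
$$Lh\epsilon^4(y_1^2+y_3^2)+\epsilon y_2(y_2-y_1-y_3)+\epsilon^4\sum_{k\ge4}y_k^2 .$$
It is positive definite for $\epsilon<h$, so Assumption 3.2 holds. A rest point with $g>0$ would have $\lambda_2=L$, hence $y_2=-8$, hence $g<0$. Thus $L$ is adequate.

*Step 2: motion during one time window.* Define
$$\theta=a\lambda_2-1,\qquad q=y_2-y_1-y_3+\theta,\qquad w=y_1-2y_3-\theta,$$
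$$D=\lambda_1-\lambda_2+\eta^{-1}\big[\tau_{12}\,g(x)-(\tau_{12}+\tau_{21})\,a_1(x_1-p_1)\big].$$
Let $\mathcal K\subset\Omega\times\Lambda^n$ be the set on which
$$|\theta|\le\tfrac16,\qquad|q|\le\sqrt\epsilon,\qquad|y_1|+|w|\ge\tfrac15,\qquad D\ge L-4/a .$$
It has interior points, for example with $y_1=y_2=\frac12$, $y_3=\theta=0$ and $\lambda_1=L-1/a$.

Start in $\mathcal K$ with $\|\tilde x(0)\|\le1/\eta$. By (4), $\tilde x=O(1/\eta)$ for all time, so every estimate of every $y_k$ has error $O(\epsilon)$.

Consider a window $I=[t_0,t_0+T]$ that begins in $\mathcal K$, with $T$ from Lemma 4.5. Since $|\dot\lambda_i|\le|g(\hat x_i)|=O(\epsilon)$, both $\theta$ and $D$ vary by $O(\epsilon)$ on $I$. Hence $L-\lambda_1=O(1)$, and the projection in the equation for $\lambda_2$ is inactive. By (10),
$$\dot\theta=a^2\epsilon\,(y_2+O(\epsilon)),\qquad\dot y_2=-y_2+P_{[-8,8]}\big(y_2-\epsilon^{-1}(q+O(\epsilon))\big). \tag{11}$$
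When $q=\pm\sqrt\epsilon$, we have $|y_2|\le3$ and the projection equals $\mp8$. As $|\dot y_1|,|\dot y_3|\le2$, this gives $\pm\dot q\le-1+O(\epsilon)$. So $|q|\le\sqrt\epsilon$ throughout $I$. Using (10) again, and only $0\le\lambda_3\le L$ for player 3, we obtain
$$\begin{aligned}
\dot y_1&=-y_1+P_{[-1,1]}\big(y_1+Lh\epsilon^{-1}(w+o(1))\big),\\
\dot y_3&=-y_3+P_{[-1,1]}\big(y_3+3Lh\epsilon^{-5}(y_1+o(1))\big).
\end{aligned}$$

Take any sequence of such windows with $\epsilon\to0$, shifted to $[0,T]$. Along a subsequence, $(y_1,y_3,\theta)$ converges uniformly and its derivative converges weakly. The limit solves (9) with constant $\theta$, and $y_2\to b$ uniformly. Lemma 4.5 therefore implies that, for all small $\epsilon$, every such window satisfies:

- (a) $|y_1|+|w|\ge\frac15$ at time $t_0+T$;
- (b) $\theta(t_0)\int_Iy_2\,dt\le-\frac12$ if $|\theta(t_0)|\ge\frac1{12}$;
- (c) $\int_Iy_2\dot y_1\,dt\le-\frac12$;
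- (d) $\max_Iy_2\ge\frac16$ and $\min_Iy_2\le-\frac16$.

*Step 3: the window ends in $\mathcal K$.* Only the bounds on $\theta$ and $D$ remain. If $|\theta(t_0)|<\frac1{12}$, the bound on $\theta$ survives a change of $O(\epsilon)$. Otherwise, (b) and (11) show that $|\theta|$ decreases over the window.

Similarly, the bound on $D$ survives if $D(t_0)\ge L-3/a$. Otherwise $\lambda_1\le L-1/a$ on $I$, so the projection for $\lambda_1$ is also inactive, and
$$\dot\lambda_1-\dot\lambda_2=g(\hat x_1)-g(\hat x_2).$$
Apply (5), using $\dot x_k=O(\epsilon^4)$ for $k\ge3$ and $\partial_2g\,\dot x_2=\dot g-\partial_1g\,\dot x_1+O(\epsilon^4)$. This gives
$$\begin{aligned}
\eta\big[D(t_0+T)-D(t_0)\big]&=(\tau_{12}+\tau_{21})\int_I(\partial_1g-a_1)\dot x_1\,dt+O(\epsilon^4)\\
&=-(\tau_{12}+\tau_{21})\,h\epsilon^3\Big(\int_Iy_2\dot y_1\,dt+o(1)\Big).
\end{aligned}$$
The right side is positive by (c).

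Fix $\epsilon$ small enough for all these estimates. By induction, the solution lies in $\mathcal K$ at every time $kT$. By (d) and (10), the claim holds with $c_0=a\epsilon/7$, $L_0=\epsilon^{-4}$ and $\eta_0=\epsilon^{-5}$. ■

**Remark 4.1.** The game above satisfies all assumptions of Zou et al. (2021), and neither the game nor $c_0$ depends on $\eta$. Their Theorem 4.2 is therefore false as stated, even if "the" GNE is read as the set of all GNEs.

**Theorem 4.3.** *Let $n\ge3$, let $u$ be convex and $C^2$, and fix any strongly connected $\mathcal G$. An instance consists of a capacity, a box and costs satisfying Assumptions 3.1–3.2, together with an adequate $\lambda_{\max}$. The following are equivalent.*

1. *$u$ is separable.*
2. *In every instance and for all large $\eta$, $x(t)$ converges to a GNE along every solution of (2).*
3. *In every instance and for every $r>0$, there are arbitrarily large $\eta$ for which $x(t)$ ultimately stays within $r$ of the set of GNEs along every solution.*

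**Proof.** Theorem 4.1 gives (1)⇒(2), and (2)⇒(3) is immediate. If $u$ is not separable, then after relabeling $\partial_1\partial_2u(p)\ne0$ for some $p$. A small change of $p_1$ makes $\partial_2u(p)\ne0$ as well. Apply Theorem 4.2 with $c=u(p)$. Every GNE is feasible and $g$ is Lipschitz on $\Omega$, so (3) fails. ■

### 4.4. General multiplier laws

It is natural to ask whether a better update could replace (2b). Give the players exact information, so that $\hat x_i=x$ in (2a), and let
$$\dot z_i=\Psi_i(z_i,g(x)),\qquad\lambda_i=\psi_i(z_i,g(x)). \tag{12}$$
The maps are locally Lipschitz, and $z_i$ ranges over a nonempty closed forward invariant subset of a Euclidean space of any dimension. The law of player $i$ may be designed from $g$, $f_i$ and $\Omega_i$, but not from the private data of the others. This class includes augmented Lagrangian, proportional-integral and nonlinear higher-order updates.

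**Definition 4.1.** A design of laws (12) is *successful* for $g$ if, for all boxes and costs satisfying Assumptions 3.1–3.2, every solution with $x(0)\in\Omega$ is bounded and the distance from $x(t)$ to the set of GNEs tends to zero.

The next proof combines states taken from different games, an idea used by Hart and Mas-Colell (2003).

**Proposition 4.2.** *Let $n\ge4$ and let $g$ be smooth and convex. Suppose that $g(p)=0$ and all entries of $G(p)$ are positive. If $v_i(\nabla^2g(p)v)_i<0$ for some $i$ and some $v\perp G(p)$, then no design is successful for $g$.*

**Proof.** *Step 1: a cycle on $\{g=0\}$ with constant multipliers.* Take $i=1$ and $\|v\|=1$. Since $n\ge4$, there is a unit vector $v'$ orthogonal to $v$, $G(p)$ and the first unit vector $e_1$. Put $U=[v,v']$ and $B=e_1e_1^T\nabla^2g(p)$. Then $\operatorname{tr}(U^TBU)=-2\beta$ with $\beta>0$.

Choose a skew $2\times2$ matrix $J$ so large that the traceless matrix $N=U^TBU+\beta I+J$ has positive determinant. The matrix $W=UN-BU-\beta U$ satisfies $U^TW=J$. Consequently
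$$A=\beta I+WU^T-UW^T-UJU^T$$
has symmetric part $\beta I$, and $(A+B)U=UN$. All nonzero orbits of $\dot y=-(A+B)y$ in the range of $U$ are thus periodic.

Let $\Theta$ be a local diffeomorphism with $\Theta(p)=0$ and $\mathcal J\Theta(p)=I$ that carries $\{g=0\}$ locally onto $G(p)^\perp$. The field $X=-(\mathcal J\Theta)^{-1}(A+B)\Theta$ has nonconstant periodic orbits in $\{g=0\}$ arbitrarily near $p$.

The map $F^0=-X-e_1\partial_1g$ has Jacobian $A$ at $p$. Cutting off its second-order remainder extends it from a small neighborhood of $p$ to a smooth strongly monotone map on $\mathbb R^n$. Fix a periodic orbit $\gamma$ in that neighborhood along which all entries of $G$ are positive.

Let $\chi$ be smooth, compactly supported and equal to one near $\gamma\cup\{p\}$. For small $\nu>0$, the map $F=F^0-\nu\chi G$ is strongly monotone. Integrating $F_i$ in $x_i$ gives the costs. With $\lambda^*=e_1+\nu\mathbf 1$,
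$$\dot\gamma=-F(\gamma)-\lambda^*\circ G(\gamma),\qquad F(p)=-\lambda^*\circ G(p).$$
Choose a box $\Omega$ whose interior contains $p$, $\gamma$ and $\gamma+\dot\gamma$.

Since $\gamma$ is nonconstant and lies in $\{g=0\}$, at some point $\dot\gamma_j<0$ for some $j\ne1$. For small $\nu$, $F_j>0$ near this point. There player $j$ gains by lowering $x_j$, which also lowers $g$. So this point has a neighborhood containing no GNE.

*Step 2: successful laws can hold these multipliers.* Suppose a design is successful. Fix $i$, and replace $\Omega_j$ by $\{p_j\}$ for all $j\ne i$. The law of player $i$ is unchanged. The new game satisfies the assumptions and has the unique GNE $p$.

Any solution of this game has a nonempty invariant limit set, on which $x\equiv p$. Since $p_i$ is interior to $\Omega_i$, (2a) forces $\lambda_i\equiv\lambda_i^*$ there. Hence the law of player $i$ has a state from which the input $g\equiv0$ produces the constant output $\lambda_i^*$.

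In the original game, start each law in such a state and take $x(0)=\gamma(0)$. By uniqueness $x(t)=\gamma(t)$, which contradicts success. ■

**Theorem 4.4.** *Let $n\ge4$, and let $u$ be smooth and convex with $\partial_iu>0$ on $\mathbb R^n$ for all $i$. A successful design exists for $g=u-c$ for every $c\in u(\mathbb R^n)$ if and only if $\vartheta(u)$ is separable and convex for some smooth $\vartheta$ with $\vartheta'>0$ on $u(\mathbb R^n)$.*

**Proof.** *Sufficiency.* Put $\bar g=\vartheta(g+c)-\vartheta(c)$, and use
$$\dot z_i=-z_i+\max\{0,z_i+\bar g\},\qquad z_i\ge0,\qquad\lambda_i=\vartheta'(g+c)\,z_i .$$
Since $\lambda_i\partial_ig=z_i\partial_i\bar g$, this is (8) for the separable constraint $\bar g$, with no disturbance and no upper bound on the multipliers. As in Proposition 4.1, the spread of $z$ does not increase.

Let $\mu=\min_iz_i$. Inequality (1) at $x^\circ$ gives $\mu\nabla\bar g^T(x+\dot x-x^\circ)\le C$, with $C$ depending on the initial spread. When $\mu$ is large, $\dot\mu=\bar g$, and convexity yields
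$$\tfrac d{dt}(\mu+\bar g)\le C/\mu+\bar g(x^\circ)<0 .$$
Thus $z$ is bounded, and the solution also solves (8) for a large $\lambda_{\max}$ that is never approached. By Proposition 4.1 it converges to a rest point. This point has $\bar g\le0$, so it gives a GNE.

*Necessity.* By Proposition 4.2, at every point the linear forms $v_i$ and $(\nabla^2u\,v)_i$ have a nonnegative product on $(\nabla u)^\perp$. The first form is nonzero, so the second equals $h_iv_i$ for some $h_i\ge0$. Hence $\nabla^2u\,e_i=h_ie_i+k_i\nabla u$ for some scalar $k_i$. By symmetry, $k=k_i/\partial_iu$ does not depend on $i$, and
$$\nabla^2u=\mathrm{diag}(h)+k\,\nabla u\nabla u^T. \tag{13}$$
The function $k=\partial_1\partial_2u/(\partial_1u\,\partial_2u)$ is smooth.

We finish as in the classical separability criterion of Leontief (1947). For distinct $i,j,l$, (13) gives
$$\partial_i\partial_j\partial_lu=\partial_lk\,\partial_iu\,\partial_ju+2k^2\,\partial_iu\,\partial_ju\,\partial_lu .$$
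Symmetry in $i$ and $l$ shows that $\nabla k$ is parallel to $\nabla u$. Each level set $\{u=c\}$ is a graph over the projection of the convex set $\{u<c\}$ along the last axis, so it is connected. Therefore $k$ is a smooth function of $u$. Choose $\vartheta'>0$ with $\vartheta''=-k\vartheta'$. By (13), the Hessian of $\vartheta(u)$ is $\vartheta'(u)\,\mathrm{diag}(h)$, which is diagonal and positive semidefinite. ■

## 5. Examples

**Example 5.1.** The simulation in Zou et al. (2021) uses
$$g(x)=\sum_{i=1}^6x_i^2+\sum_{i=1}^5x_ix_{i+1}-4 .$$
At $p=\frac2{\sqrt{11}}\mathbf 1$ we have $g=0$ and $\partial_1\partial_2g=1$, and $G$ is a positive multiple of $(3,4,4,4,4,3)$. By Theorem 4.2, algorithm (2) fails for this constraint with suitable costs, box and multiplier bound. Moreover, $v=(4,-12,9,0,0,0)$ is orthogonal to $G(p)$ and has $v_1(\nabla^2g\,v)_1=-16$. By Proposition 4.2, no design (12) is successful for it.

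**Example 5.2.** Let $u=\log\sum_ie^{x_i}$ with $n\ge4$. This function is not separable, so (2) fails in some instance. Since $e^u$ is separable and convex, the design in Theorem 4.4 succeeds with $\vartheta=\exp$.

**Example 5.3.** Let $g=\sum_j\alpha_jx_j-c$ and $\tilde x(0)=0$. Consider a convergent solution along which the projections in (2b) are inactive. Integrating (3) gives the exact identity
$$\big[\lambda_i-\lambda_k\big]_0^\infty=-\frac1\eta\sum_j(\tau_{ij}-\tau_{kj})\,\alpha_j\,\big[x_j\big]_0^\infty .$$
The communication graph thus takes part in selecting the equilibrium, at the order $1/\eta$ allowed by Theorem 4.1(2).

## 6. Conclusion

For three or more players, the private-multiplier algorithm (2) with an adequate multiplier bound and a large gain converges for all capacities and strongly monotone games satisfying Slater's condition exactly when the constraint function is separable. Convergence is then exact at a finite gain. Under the hypotheses of Theorem 4.4, redesigning the multiplier law enlarges this class only by increasing transforms. Necessity is not settled here for two players in Theorem 4.3, or for fewer than four in Theorem 4.4. The impossibility results do not cover laws that use signals other than the constraint value.

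## Appendix A. Proof of Lemma 4.3

Let $x_d(\mu)$ solve $\mathrm{VI}(F+(\mu\mathbf 1+d)\circ G,\Omega)$, and put $\psi(\mu)=g(x_d(\mu))$. By Lemma 2.1, both are Lipschitz in $\mu$. Adding the two variational inequalities and using (7) gives
$$-(\psi(\mu)-\psi(\mu'))(\mu-\mu')\ge\tfrac\omega2\|x_d(\mu)-x_d(\mu')\|^2 . \tag{A.1}$$
So $\psi$ is nonincreasing.

Let $I$ index the coordinates of $x=x_d(\mu)$ that are interior to their intervals. The $I$-components of $F+(\mu\mathbf 1+d)\circ G$ vanish at $x$. If $x'=x_d(\mu')$ lies in the relative interior of the same face, subtraction gives $|\mu-\mu'|\,\|G_I(x)\|\le C\|x-x'\|$. All but countably many $\mu$ are limits of such $\mu'\ne\mu$. By (A.1),
$$\psi'(\mu)\le-\|G_I(x_d(\mu))\|^2/C\quad\text{almost everywhere.}$$

We claim that there is $c_1>0$, independent of $d$, such that $\|G_I\|\ge c_1$ whenever $0<|\psi|<c_1$. Otherwise there are points $x_k=x_{d_k}(\mu_k)$ in the relative interior of one face, with $x_k\to\bar x$, $0\ne g(x_k)\to0$ and $G_I(x_k)\to0$. Then $g(\bar x)=0$ and $G_I(\bar x)=F_I(\bar x)=0$.

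Thus the $I$-components of $F+(\mu_k\mathbf 1+d_k)\circ G$ vanish at both $x_k$ and $\bar x$. These points agree outside $I$, so strong monotonicity forces $x_k=\bar x$. This contradicts $g(x_k)\ne0$ and proves the claim. Consequently, for some $c_2\in(0,1]$ independent of $d$, $\psi'\le-c_2$ almost everywhere on $\{0<|\psi|<c_2\}$.

Now take $\phi=(x,\mu)\in\Phi$. Lemma 2.1 gives $\|x-x_d(\mu)\|\le C\|v_d(\phi)\|$, and hence
$$r:=|P_\Lambda(\mu+\psi(\mu))-\mu|\le C\|v_d(\phi)\| .$$
If $r\ge c_2$, the lemma follows because $\Phi$ is bounded.

Otherwise, move from $\mu$ in the direction of the sign of $\psi(\mu)$ to the first point $\mu^*$ at which $\psi=0$ or $\Lambda$ ends. Then $(x_d(\mu^*),\mu^*)\in Z_d$. The number $r$ is either the distance to that endpoint or $|\psi(\mu)|$. In both cases $|\mu-\mu^*|\le r/c_2$, which proves the lemma.

## Appendix B. Proof of Lemma 4.4

Drop the index $d$. Let $\phi^*\in Z$ be nearest to $\phi(0)$, at distance $\rho$. Write $\bar F^*=\bar F(\phi^*)$ and $H=\phi+v$. With $S$ the function of Lemma 2.1 for $(\bar F,\Phi)$, define
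$$V=S(\phi)-\bar F^{*T}(\phi-\phi^*)+\tfrac12\|\phi-\phi^*\|^2 .$$
This is a variant of the functions used by Liang et al. (2017) and Zou et al. (2021). Strong concavity of the maximand in $S$, together with (7), gives $V\ge\frac12\|H-\phi^*\|^2$. Since $\bar F^{*T}(H-\phi^*)\ge0$, we also have
$$V=-(\bar F-\bar F^*)^Tv-\bar F^{*T}(H-\phi^*)-\tfrac12\|v\|^2+\tfrac12\|\phi-\phi^*\|^2\le C\|\phi-\phi^*\|^2 .$$
By (1), $(\bar F+v)^T(H-\phi^*)\le0$. Therefore
$$\dot V\le-(\bar F-\bar F^*)^T(\phi-\phi^*)-\bar F^{*T}(H-\phi^*)-v^T\mathcal J\bar F\,v\le-\tfrac\omega2\|\dot x\|^2 .$$
So $\|H-\phi^*\|\le C\rho$. Since $\dot\phi=H-\phi$, it follows that
$$\|\phi(t)-\phi^*\|\le C\rho\quad(t\ge0),\qquad\int_0^\infty\|\dot x\|^2\le C\rho^2. \tag{B.1}$$

Let $m$ be a large integer and $T_0=2m^4$. Divide $[0,T_0]$ into $m^3$ intervals of length $2m$. By (B.1) and the Cauchy–Schwarz inequality, one of them satisfies $\int\|\dot x\|\le C\rho/m$. By the mean value theorem, its first half contains a time at which $|\dot\mu|\le C\rho/m$.

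Now $\dot\mu$ is the median of $-\mu$, $g(x)$ and $\lambda_{\max}-\mu$. Its derivative is almost everywhere $-\dot\mu$ or $\dot g$, so $\frac d{dt}|\dot\mu|\le C\|\dot x\|$. Hence $|\dot\mu|\le C\rho/m$ on the whole second half.

That half contains a time $t_1$ with $\|\dot x\|\le C\rho/m$. By Lemma 4.3, $\operatorname{dist}(\phi(t_1),Z)\le C\rho/m$. Applying (B.1) from time $t_1$ gives $\operatorname{dist}(\phi(T_0),Z)\le C\rho/m$. Take $m\ge2C$.

## Appendix C. Proof of Corollary 4.1

Use one pair $(\mu^k,d^k)$ per constraint, and take $\sigma=\lambda_{\max}$. Then (7) still holds. Once Lemma 4.3 is available, the proofs of Lemma 4.4 and Proposition 4.1 apply with each multiplier treated separately.

Suppose Lemma 4.3 fails along a sequence $(\phi_l,d_l)$, and write $v_l=v_{d_l}(\phi_l)$. Then $\|v_l\|/\operatorname{dist}(\phi_l,Z_{d_l})\to0$, so $v_l\to0$. The point $\phi_l+v_l$ solves $\mathrm{VI}(\bar F_{d_l}+r_l,\Phi)$ for a constant vector $r_l=O(\|v_l\|)$. Let $(\Delta x,\Delta\mu)$ be its difference from a point of $Z_{d_l}$. By (7),
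$$\tfrac\omega2\|\Delta x\|^2\le\|r_l\|\big(\|\Delta x\|+\|\Delta\mu\|\big).$$
Along a subsequence, both $x$-components thus converge to one point $\bar x$.

For large $l$, $\Delta\mu^k=0$ whenever $g^k(\bar x)\ne0$. The primal conditions hold with equality in the coordinates that are interior at $\bar x$. Subtracting them and using linear independence gives $\|\Delta\mu\|\le C(\|\Delta x\|+\|r_l\|)$. Together these yield $\|(\Delta x,\Delta\mu)\|\le C\|r_l\|$, a contradiction.

As in Theorem 4.1, for large $\eta$ the solution converges to a rest point, with all spreads at most $R+1$. Testing the limiting variational inequality at $x^\circ$ gives
$$\sum_k\mu^k\big(g^k(x)-g^k(x^\circ)\big)\le C_R,$$
where $C_R$ does not depend on $\lambda_{\max}$. Every term is nonnegative, and $g^k(x)>0$ would force $\mu^k=\lambda_{\max}$. For large $\lambda_{\max}$ this is impossible, so the limit is feasible and is a GNE.
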